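\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vr}{\bm{\varrho}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\inapp}{\noindent\emph{Proof:} See the Appendix.\eop}

\title{\bf Robust Achievable Region of Two-Queue Polling Systems:\\
Exact Overflow Exponents under a Load Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a polling system with two queues, Poisson arrivals, light-tailed service times with a common rate $\mu$, and bounded non-zero switching times. The loads are fixed and $\mu$ is large. A robust target is a finite list of requirements, each asking that a given queue exceed $\mu b$ for a fraction of time at most $e^{-\mu I+o(\mu)}$. Our aim is to identify the targets that some non-anticipating policy can meet, with preemption and idling allowed, and the policies that meet them. We attach to each target a number $\Delta$, the value of a deterministic optimization problem in which the server makes no choices. Under an explicit load condition, we prove that the target is achievable if and only if $\Delta\le0$. When $\Delta<0$, it is then achieved by a Markovian policy with two switching curves that do not depend on $\mu$, and also by an explicit adaptive threshold rule. The load condition holds at all sufficiently high loads. In symmetric systems it holds once the total load is at least $2/3$, or at least $0.53$ with exponential service. Without it, the same conclusions hold for small exponents, and for all exponents up to an explicit shift of the levels.
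\end{abstract}

\section{Introduction}

In a polling system one server attends several queues and loses time whenever it moves between them. In applications such as traffic signals and machines with setups, the designer often cares less about average occupancy than about the chance that a queue crosses a danger level. Protecting the queues is then in conflict with using the server efficiently. A server that hurries to a growing queue shortens its cycles, loses more time to switching, and may end up endangering both queues.

The authors in \cite{ADKS} introduce two-phase affine switching policies for two queues and give sufficient conditions for their stability. One of their motives is robust design. They propose, as a future direction, the construction of a \emph{robust achievable region} for systems with a large service rate $\mu$, in terms of the probabilities that the queues exceed given thresholds. This is the problem we study.

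The work on the control of such systems that we know of concerns other criteria. The authors in \cite{HR} minimize the total holding cost of two queues, and those in \cite{RKG} find the achievable mean waiting times of a fluid model. The authors in \cite{HDP} obtain asymptotically optimal policies for large switching times, which is the large-$\mu$ regime after a change of time unit. For cyclic systems with separable convex costs their optimal policy is exhaustive service. These criteria, however, do not see exponentially rare events. Threshold policies are analyzed in \cite{BD,APY,JPY}, and large deviations of polling systems in \cite{DF,FM}, in each case for a given type of policy.

Overflow exponents are much better understood when switching is instantaneous. They are computed for two scheduling rules in \cite{BPT}, and a rule with optimal weighted exponents is found in \cite{SR}. The authors in \cite{ADS} express an optimal escape-time exponent for Markovian networks as the value of a differential game. With switching times the total workload depends on the policy, and every decision commits the server for a period in which a queue can overflow. We are not aware of an earlier characterization of the optimal exponents in this setting.

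In this paper we determine the robust achievable region, over all non-anticipating policies, under the load condition \eqref{eq:load}. Any finite number of levels may be prescribed for each queue. The only obstruction turns out to be what we call a \emph{fork}: a sufficiently likely course of events in which every departure of the server is forced, and after which both queues need the server at once. If a fork exists, no policy meets the target (Theorem~\ref{thm:conv}, valid at every load). If there is none, with some room to spare, then the following rule meets it: stay until the current queue is empty or the other queue can wait no longer (Theorem~\ref{thm:ach}). The level at which the other queue can wait no longer is \emph{higher} when the recent traffic has been more unusual. When the load condition fails, our answer is exact for small exponents, and otherwise only up to an explicit shift of the levels.

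We use several known ideas. Nature is treated as an opponent who pays relative entropy, as in \cite{ADS}. One of our policies uses a quasi-potential in the sense of \cite{FW}, and the other a statistic of CUSUM type \cite{Page}. Our drift estimate uses a small perturbation of the linear Lyapunov function of \cite{ADKS}. The new steps are a coupling by which a single fork defeats every policy, and a proof that, without forks, forced departures drive the system back to its normal cycle.

\section{Polling System and Robust Achievable Region}

\subsection{Arrival, Service and Switching Processes}

Two queues $Q_1,Q_2$ with infinite buffers share a server. Whenever $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$. In the $\mu$-system, arrivals to $Q_i$ are Poisson with rate $\mu\rho_i>0$, and \emph{we assume $\rho:=\rho_1+\rho_2<1$}. Service times at $Q_i$ are i.i.d.\ copies of $J_i/\mu$, where $J_i>0$ and $\E J_i=1$. Switching times from $Q_i$ to $Q_j$ are i.i.d.\ copies of $S_i>0$. All these primitives are independent, and the laws of $J_i$ and $S_i$ do not depend on $\mu$. We assume the following throughout, for both $i$.
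\begin{itemize}
\item[{\bf R.1:}] There is $u_i>0$ with $\rho_i(\E e^{u_iJ_i}-1)=u_i$. The function $\psi_i(u):=\log\E e^{uJ_i}$ is finite near $u_i$. There is $D<\infty$ such that $\E[e^{u_i(J_i-t)}\mid J_i>t]\le D$ for all $t\ge0$ with $\Pb(J_i>t)>0$.
\item[{\bf R.2:}] $S_i$ is bounded. Its essential supremum is denoted by $s_i$.
\end{itemize}
Exponential, Erlang and bounded service times all satisfy {\bf R.1}.

Each queue is served in order of arrival, and an interrupted service is later resumed. A server present at a queue may serve, idle or begin a switch, and a switch cannot be aborted. A \emph{policy} is any rule for these decisions, possibly randomized, that uses only the observed past. For exponential service, resuming and restarting are equivalent, so the policies of \cite{ADKS} are included.

Let $N_i(t)$ be the number of customers in $Q_i$, and let $X(t)=(N_1(t),N_2(t))/\mu$. The system starts empty, with the server leaving one of the queues. We write $\vr=(\rho_1,\rho_2)$, $\e_i$ for the unit vectors and $|\cdot|$ for the $\ell_1$ norm.

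\subsection{Targets and the Achievable Region}

The overflow probability of $Q_j$ at level $b$ is
\[
p_j^\mu(b):=\limsup_{t\to\infty}\frac1t\int_0^t\Pb\big(N_j(t')>\mu b\big)\,dt'.
\]
A \emph{target} $\I$ is a finite set of requirements $(j,b,I)$ with $b,I>0$, containing at least one for each queue. It is \emph{achievable} if there are policies, one for each $\mu$, under which
\begin{equation}\label{eq:goal}
\limsup_{\mu\to\infty}\frac1\mu\log p_j^\mu(b)\le-I\qquad\text{for all }(j,b,I)\in\I.
\end{equation}
The \emph{robust achievable region} is the set of achievable targets. We write $\bar I_j$ for the largest exponent required of $Q_j$, and $\bar b$ for the largest level in $\I$.

\section{A Class of Robust Switching Policies}

\subsection{Legs and Their Costs}

A \emph{leg to $Q_i$} is a switch from $Q_j$ together with the following visit to $Q_i$. For $a\in\R^2$ put
\[
\Lambda(a):=\sum_{m=1}^2\rho_m(e^{a_m}-1),\qquad g_i(a):=\psi_i(\Lambda(a))-a_i,\qquad K_i:=\{a\in\R_+^2:g_i(a)\le0\}.
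\]
If $a\in K_i$ and $u=\Lambda(a)$, then $u\ge\rho_i(e^{\psi_i(u)}-1)$, so $u\le u_i$. Thus $K_i$ is compact and convex. The \emph{cost} of a leg to $Q_i$ with increment $v\in\R^2$ is
\begin{equation}\label{eq:cost}
C_i(v):=\max_{a\in K_i}\{a\cdot v-s_j\Lambda(a)\}.
\end{equation}
Informally, $X$ increases by at least $v$ during such a leg with probability about $e^{-\mu C_i(v)}$. The functions $C_i$ are non-negative, convex, non-decreasing and $L$-Lipschitz for some $L$, and $C_i(0)=0$. By convexity, $a\cdot\vr\le\Lambda(a)$ and $a\cdot(\vr-\e_i)\le g_i(a)$. Hence legs at the mean rates cost nothing:
\begin{equation}\label{eq:free}
C_i\big(s_j\vr+m(\vr-\e_i)\big)=0\qquad\text{for every visit time }m\ge0.
\end{equation}
Consider the exhaustive fluid cycle with switching times $s_1,s_2$. Its visit time at $Q_i$, and the content of $Q_j$ when the server leaves $Q_i$, are
\[
M_i:=\frac{\rho_i(s_1+s_2)}{1-\rho},\qquad\theta_j:=\rho_j(s_j+M_i).
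\]
Its leg to $Q_i$ has increment $v_i^*:=\theta_j\e_j-\theta_i\e_i=s_j\vr+M_i(\vr-\e_i)$.

\subsection{Threats and Forks}

Put $\zeta_j:=\psi_j(u_j)=\log(1+u_j/\rho_j)$. For a scalar $a\ge0$, we have $a\e_j\in K_j$ exactly when $a\le\zeta_j$. Also, setting the $i$-th coordinate of a point of $K_j$ to zero keeps it in $K_j$. Therefore
\begin{equation}\label{eq:G}
G_j(y):=C_j(y\e_j)=\max_{0\le a\le\zeta_j}\{ay-s_i\rho_j(e^a-1)\},\qquad G_j(v_j)\le C_j(v)\text{ for all }v.
\end{equation}
This is the cost of raising $Q_j$ by $y$ even though the server sets out for it immediately. Define
\[
H_j(y):=\max_{(j,b,I)\in\I}\{I-G_j(b-y)\}.
\]
The function $H_j$ is non-decreasing and $L$-Lipschitz, and equals $\bar I_j$ for $y\ge\bar b$. After events of total cost $z$, we say that $Q_j$ is \emph{threatened} at content $y$ if $H_j(y)>z$.

A \emph{scenario} is a sequence $x^0=0,x^1,\dots,x^n$ in $\R^2$ with alternating labels $i_0,\dots,i_n$, where $i_0$ may be either queue. Put $j_k=3-i_k$. Leg $k$ goes to $Q_{i_k}$ and ends at $x^k$. The points play the role of lower bounds on the queues, so negative coordinates are allowed. The accumulated cost and the margin of leg $k$ are
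\[
z_k:=\sum_{l\le k}C_{i_l}(x^l-x^{l-1}),\qquad
w_k:=\begin{cases}+\infty,&x^k_{i_k}\le0,\\ H_{j_k}(x^k_{j_k})-z_k,&x^k_{i_k}>0.\end{cases}
\]
Leg $k$ is \emph{forced} if $w_k>0$, that is, if it ends with the visited queue empty or the other queue threatened. Define
\begin{equation}\label{eq:Delta}
\Delta=\Delta(\I):=\sup\ \min\big\{w_1,\dots,w_{n-1},\ H_1(x_1^n)-z_n,\ H_2(x_2^n)-z_n\big\},
\end{equation}
where the supremum is over all scenarios with $n\ge1$. A scenario for which the minimum is positive is a \emph{fork}.

Lowering every exponent in $\I$ by $\delta$ lowers $\Delta$ by $\delta$. With one requirement per queue, \eqref{eq:Delta} is a countable supremum of concave programs, one for each choice of $n$, of $i_0$ and of the legs required to end with an empty queue.

\subsection{Two Switching Policies}

Let $U_i(x)$ be the infimum of $z_n$ over scenarios with $n\ge1$, $i_n=i$ and $x^n=x$ whose first $n-1$ legs are forced. Like $C_i$, it is non-negative, non-decreasing and $L$-Lipschitz, and $U_i(0)=0$.

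Neither policy idles. Both make decisions when the server reaches a queue, and at arrivals and service completions during the visit. Both have the form
\begin{equation}\label{eq:rule}
\text{leave $Q_i$ as soon as }\quad X_i(t)=0\quad\text{or}\quad H_j(X_j(t))>Z(t).
\end{equation}
They differ in the score $Z$. Let $X_k$ and $Z_k$ be the state and the score at the end of the server's $k$-th leg, with $X_0=0$ and $Z_0=0$.

\smallskip\noindent{\bf Switching-curve policy $\pi_c(\I)$:} Take $Z(t)=U_i(X(t))$. Equivalently, the server leaves $Q_i$ when $X_i=0$ or $X_i<\varphi_i(X_j)$, where
\[
\varphi_i(y):=\sup\{r\ge0:U_i(r\e_i+y\e_j)<H_j(y)\},\qquad\sup\emptyset:=0.
\]
This policy is Markovian. It has the form of the concluding phase of \cite{ADKS}, with a curve in place of a line.

\smallskip\noindent{\bf Adaptive threshold policy $\pi_a(\I)$:} If leg $k$ goes to $Q_i$, take
\begin{equation}\label{eq:score}
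Z(t)=\min\big\{Z_{k-1}+C_i(X(t)-X_{k-1}),\ C_i(X(t)-\theta_i\e_i)\big\}.
\end{equation}
This policy needs only the two-dimensional maximization \eqref{eq:cost}. It has no tuning parameters beyond the target itself.

\section{Random Systems with Large $\mu$}

\subsection{Targets That No Policy Can Meet}

\begin{thm}\label{thm:conv}{\bf [Converse]}
Assume {\bf R.1}, {\bf R.2} and $\rho<1$. If $\Delta(\I)>0$, then for every choice of policies,
\[
\liminf_{\mu\to\infty}\frac1\mu\log\sum_{(j,b,I)\in\I}e^{\mu I}p_j^\mu(b)\ \ge\ \Delta(\I).
\]
In particular, $\I$ is not achievable.
\end{thm}
\inapp

The intuition is as follows. Nature plays out a fork, and pauses it whenever the server idles or serves customers that are not part of it. If the server goes beyond the fork's amount of service in a leg that ends with a threat, nature carries out that threat. A server that serves less only falls behind, and the later threats still apply to it.

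\subsection{Targets That Our Policies Meet}

Let $\xi_j>0$ solve $s_i\rho_j(\xi e^\xi-e^\xi+1)=\bar I_j$. Put
\begin{equation}\label{eq:kappa}
\bar\zeta_j:=\min\{\zeta_j,\xi_j\},\qquad
\kappa_j:=\Big(s_j\rho_j\frac{e^{\bar\zeta_j}-1}{\bar\zeta_j}-\theta_j\Big)^+\le\Big(\frac{s_ju_j}{\zeta_j}-\theta_j\Big)^+.
\end{equation}

\begin{thm}\label{thm:ach}{\bf [Achievability]}
Assume {\bf R.1}, {\bf R.2} and $\rho<1$. If $\Delta(\I)<0$, then under either $\pi_c(\I)$ or $\pi_a(\I)$,
\[
\limsup_{\mu\to\infty}\frac1\mu\log p_j^\mu(b+\kappa_j)\le-I\qquad\text{for all }(j,b,I)\in\I.
\]
\end{thm}
\inapp

\subsection{The Robust Achievable Region}

By \eqref{eq:kappa}, both shifts vanish for \emph{every} target under the \emph{load condition}
\begin{equation}\label{eq:load}
\frac{s_ju_j}{\zeta_j}\ \le\ \rho_j\Big(s_j+\frac{\rho_i(s_1+s_2)}{1-\rho}\Big),\qquad j=1,2.
\end{equation}
Jensen's inequality gives $u_j\le\zeta_j$. So \eqref{eq:load} holds for all $\rho$ close to one when $\rho_1/\rho_2$ and $s_1,s_2$ are fixed. In a symmetric system ($\rho_1=\rho_2$, $s_1=s_2$) it holds whenever $\rho\ge2/3$. At any load, $\kappa_j<s_j$. Also $\kappa_j=0$ for small $\bar I_j$, because $\theta_j>\rho_js_j$.

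Suppose that $\kappa_1=\kappa_2=0$ and $\Delta=0$. Lowering the exponents by a small $\delta>0$ keeps the shifts zero and makes Theorem~\ref{thm:ach} applicable. Letting $\delta\to0$ slowly enough as $\mu\to\infty$ gives \eqref{eq:goal}. Together with the two theorems above, this proves our main result.

\begin{thm}\label{thm:region}{\bf [Robust achievable region]}
Assume {\bf R.1}, {\bf R.2}, $\rho<1$ and \eqref{eq:load}. A target $\I$ is achievable if and only if $\Delta(\I)\le0$. Every achievable target is achieved by switching-curve policies, and also by adaptive threshold policies. Without \eqref{eq:load}, these statements hold for every target with $\kappa_1=\kappa_2=0$.
\end{thm}

\section{Illustration}

Take one requirement per queue, $\I=\{(1,b_1,I_1),(2,b_2,I_2)\}$, and fix the levels. The extent of the region in each direction then has a closed form. Note that $\theta_j+\rho_js_i$ is the peak of $Q_j$ in the exhaustive fluid cycle.

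\begin{thm}\label{thm:ext}{\bf [Best protection of one queue]}
Assume {\bf R.1}, {\bf R.2}, $\rho<1$ and \eqref{eq:load}. Some pair of positive exponents is achievable if and only if $b_j>\theta_j+\rho_js_i$ for both $j$. In that case the supremum of $I_1$ over achievable pairs is $G_1(b_1-\theta_1)$. The exponent of $Q_1$ under non-idling exhaustive service is strictly smaller.
\end{thm}
\inapp

For exponential service, $u_j=1-\rho_j$ and $\zeta_j=\log(1/\rho_j)$. In a symmetric system \eqref{eq:load} becomes $(e^\zeta-1)/\zeta\le1/(1-\rho)$ with $\zeta=\log(2/\rho)$. The left side decreases in $\rho$ and the right side increases, and the inequality holds at $\rho=0.53$.

For example, take $\rho_1=\rho_2=0.4$, $S_1=S_2=1$ and $b_1=b_2=3$. Then $\theta_j=2$, and the supremum of $I_1$ is $\log2.5-0.6>0.31$. Under exhaustive service the server is away from $Q_1$ for about $6$ time units per cycle. Excess arrivals in that period alone bound its exponent by $3\log1.25-0.6<0.07$.

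The load condition cannot be dropped from Theorem~\ref{thm:region}. Whenever it fails, some target with $\Delta\le0$ is not achievable, because an empty queue can overflow too easily during one round trip of the server. This is shown at the end of the Appendix.

\section{Future Directions}

The exact region for large exponents, when \eqref{eq:load} fails, remains open. Our converse relies on there being only two queues, so larger systems need a new idea. It would also be useful to know how much is lost when the curves $\varphi_i$ are replaced by the affine rules of \cite{ADKS}.

\section{Conclusion}

For two queues with large $\mu$, light-tailed service and bounded switching times, and under an explicit load condition, the sign of one number decides whether a list of overflow requirements can be met. Markovian switching curves form a complete class for this purpose, as does an explicit threshold rule. Idling and dependence on the full history do not enlarge the region.

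\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{thm:conv}:}
Fix $\delta\in(0,\Delta)$ and a scenario with $n$ legs in which every term of \eqref{eq:Delta} exceeds $\delta$. In particular,
\begin{equation}\label{eq:zn}
z_n<\min\{\bar I_1,\bar I_2\}-\delta.
\end{equation}

\emph{Step 1: a tape for each leg.}
Consider a leg to $Q_i$ with increment $v$. Put $\sigma=s_j$, and let $a$ attain the maximum in \eqref{eq:cost}. Since $g_i(h\e_i)<0$ for small $h>0$, the Karush--Kuhn--Tucker conditions give $d\ge0$ such that
\[
\bar v:=\sigma\nabla\Lambda(a)+d\nabla g_i(a)\ge v,\qquad a\cdot(\bar v-v)=0,\qquad d\,g_i(a)=0.
\]
With $u=\Lambda(a)$ and $t=\sigma+d\psi_i'(u)$, we have
\begin{equation}\label{eq:vbar}
\bar v=t\,(\rho_1e^{a_1},\rho_2e^{a_2})-d\e_i.
\end{equation}
The \emph{tape} of this leg consists of one switching time from $Q_j$, a list of $\lfloor\mu d\rfloor$ service times for $Q_i$, and a stream of arrivals to both queues of length $t$. These are independent and have their true laws. For $\epsilon>0$, let $\Ev$ be the event that
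\begin{itemize}
\item the switching time exceeds $\sigma-\epsilon$;
\item the service times sum to more than $t-\sigma-\epsilon$;
\item every interval of the stream, of any length $h$, contains at least $\mu(\rho_me^{a_m}h-\epsilon)$ arrivals to $Q_m$, for $m=1,2$.
\end{itemize}
The first condition has a positive probability that does not depend on $\mu$. Multiply the arrival rates by $e^{a_m}$, and tilt the law of $J_i$ by $e^{uJ_i-\psi_i(u)}$. By the law of large numbers, the other two conditions then hold with probability tending to one. The log-likelihood ratio divided by $\mu$ converges in probability to
\[
t\big(a\cdot\nabla\Lambda(a)-u\big)+d\big(u\psi_i'(u)-\psi_i(u)\big)=a\cdot\bar v-\sigma u=C_i(v).
\]
Changing the measure back gives
\begin{equation}\label{eq:tape}
\Pb(\Ev)\ge e^{-\mu C_i(v)-o(\mu)}.
\end{equation}
We write $\sigma_k,d_k,t_k,\Ev_k$ for these objects in leg $k$.

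Append to the scenario $r$ legs with increments $\sigma_k\vr$, taking $a=0$ and $d=0$ for them. Choose $r$ so that
\begin{equation}\label{eq:r}
\rho_1\sum_{k=n+1}^{n+r}\sigma_k>\bar b+\sum_{k\le n}d_k.
\end{equation}
These legs cost nothing, and both queues remain threatened with margin greater than $\delta$. Call leg $k$ \emph{open} if $k\le n$ and $x^k_{i_k}\le0$, and \emph{guarded} otherwise. For a guarded leg $k$, with $j=j_k$, there are a requirement $(j,b,I)$ and a number $y_k$ such that
\begin{equation}\label{eq:pen}
x_j^k+y_k>b,\qquad z_k+G_j(y_k)<I-\delta.
\end{equation}
Let $k'$ denote an extra leg to $Q_j$ with increment $y_k\e_j$.

Take independent tapes for all these legs. Take also an independent \emph{spare} supply of arrivals, service times and switching times, with their true laws. Join the streams of legs $1,\dots,n+r$ into one \emph{main stream}, and put $T_k=t_1+\dots+t_k$. Below, the constants in $O(\epsilon)$ depend only on the legs just chosen.

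\emph{Step 2: driving the system from the tapes.}
Fix a policy and a time $t_0$, and condition on the history up to $t_0$. Use the spare supply until the server next leaves $Q_{i_0}$, and number its legs from that moment. In its $k$-th leg we apply the following rules.
\begin{itemize}
\item The switching time is taken from tape $k$.
\item A new service takes the first unused service time for $Q_{i_k}$ on tapes $1,\dots,k$. If none is left and leg $k$ is open, it takes a spare one. If none is left and leg $k$ is guarded, \emph{penalty $k$} starts.
\item Arrivals are read from the main stream while the server is switching or performing a service taken from a tape, provided the reading position is below $T_k$. At all other times they are read from the spare stream.
\end{itemize}
When penalty $k$ starts, we discard tapes $k+1,\dots,n+r$ and attach the stream of tape $k'$ at position $T_k$. From then on the main stream is read without interruption. The next switching time is taken from tape $k'$. New services at $Q_{j_k}$ use the remaining entries for that queue on tapes $1,\dots,k,k'$, and everything else is spare. The penalty ends when the main stream ends, or when a new service at $Q_{j_k}$ is to begin and no entry is left.

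After a penalty, or after leg $n+r$, only the spare supply is used. No entry is used twice, and the choice of source depends only on the past. Hence the system has its correct law.

\emph{Step 3: a penalty causes an overflow.}
Suppose that penalty $k$ starts and that $\Ev_1,\dots,\Ev_k,\Ev_{k'}$ hold. Put $j=j_k$.

We first show that the reading position at the end of the penalty is at least $T_k+t_{k'}-O(\epsilon)$. This is clear if the stream has ended. Otherwise all switches and services on tapes $1,\dots,k,k'$ have been completed, because each queue is served in order. Let $l\le k$ be the last leg in which the position reached $T_l$ before the penalty, with $l=0$ if there is none. The switches and services of tapes $l+1,\dots,k,k'$ all took place later, while the main stream was being read. Their total length is at least $T_k+t_{k'}-T_l-O(\epsilon)$, which proves the claim.

Now let $m<k$ be the last leg in which a spare service began at $Q_j$, with $m=0$ if there is none. If $m\ge1$, this leg is open, so in either case $x_j^m\le0$. When leg $m+1$ began, the position was at most $T_m$, and all entries for $Q_j$ on tapes $1,\dots,m$ had been used. Since then, $Q_j$ has received its arrivals from tapes $m+1,\dots,k,k'$, except for a final portion of length $O(\epsilon)$. Its departures exceed the number of its service entries on those tapes by at most one. By \eqref{eq:vbar} and $\bar v\ge v$, at the end of the penalty
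\[
X_j\ \ge\ x_j^k-x_j^m+y_k-O(\epsilon)-1/\mu.
\]
By \eqref{eq:pen}, $N_j>\mu b+1$ for small $\epsilon$ and large $\mu$.

\emph{Step 4: avoiding the penalties also causes an overflow.}
Let $\Ev_*=\Ev_1\cap\dots\cap\Ev_{n+r}$. Suppose that $\Ev_*$ holds and the server completes $n+r$ legs with no penalty. No spare service begins in the last $r$ legs, so at most $1+\mu\sum_{k\le n}d_k$ customers depart during them. The main stream is read throughout their switches, and its arrival rates are at least $\mu\vr$ in the sense of $\Ev_*$. By \eqref{eq:r}, $N_1>\mu\bar b+1$ at the end, for small $\epsilon$ and large $\mu$.

The server also cannot delay indefinitely. Fix $h_0>\bar b/\min\{\rho_1,\rho_2\}$. There is a constant $T$ such that, by time $t_0+T$, either a penalty has started, or leg $n+r$ has ended, or the spare stream has been read for $h_0$ time units within one visit. Let $\Ev_0$ be the event that every interval of length $h_0$ in the first $T$ units of the spare stream contains more than $\mu\bar b+1$ arrivals to each queue. Then $\Pb(\Ev_0)\to1$. On $\Ev_0$, the third alternative makes the unattended queue exceed $\mu\bar b+1$.

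\emph{Step 5: probabilities.}
Let $B_k$ be the event that penalty $k$ starts by $t_0+T$. Let $B_*$ be the event that none does, and that some queue exceeds $\mu\bar b+1$ during $[t_0,t_0+T]$. These events are disjoint. By Step 4, for large $\mu$,
\[
\Pb(B_*\mid\Ev_*)+\sum_k\Pb(B_k\mid\Ev_*)\ge\tfrac12.
\]
The event $B_k$ does not depend on tapes $k+1,\dots,n+r$ or $k'$. Hence, by \eqref{eq:tape} and \eqref{eq:pen},
\[
\Pb(B_k\cap\Ev_1\cap\dots\cap\Ev_k\cap\Ev_{k'})
=\Pb(B_k\mid\Ev_*)\,\Pb(\Ev_{k'})\prod_{l\le k}\Pb(\Ev_l)
\ge\Pb(B_k\mid\Ev_*)\,e^{-\mu(I-\delta)}.
\]
By \eqref{eq:zn}, also $\Pb(B_*\cap\Ev_*)\ge\Pb(B_*\mid\Ev_*)e^{-\mu(\min\{\bar I_1,\bar I_2\}-\delta)}$. With $T'=T+\max_kt_{k'}$, Step 3 gives
\[
\sum_{(j,b,I)\in\I}e^{\mu I}\,\Pb\Big(\sup_{[t_0,t_0+T']}N_j>\mu b+1\Big)\ge\tfrac12e^{\mu\delta},
\]
uniformly in the policy and in $t_0$. A queue above $\mu b+1$ stays above $\mu b$ for at least one entire fresh service time, whose mean (truncated at one) is of order $1/\mu$. Summing over consecutive windows of length $T'+1$ yields $\sum e^{\mu I}p_j^\mu(b)\ge ce^{\mu\delta}/\mu$ for some $c>0$. Let $\delta\uparrow\Delta$.\eop

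\medskip
Theorem~\ref{thm:ach} needs four lemmas. Call $x\in\R_+^2$ an \emph{exit state} of $Q_i$ if $x_i=0$ or $H_j(x_j)>U_i(x)$. Statements about the random system below apply to both policies.

\begin{lem}\label{lem:score}
If leg $k$ goes to $Q_i$, then during its visit $U_i(X(t))\le Z(t)$, and $Z(t)$ is at most the right side of \eqref{eq:score}. In particular, $X_k$ is an exit state of $Q_i$.
\end{lem}
\emph{Proof:} If $x$ is an exit state of $Q_j$, every scenario that comes close enough to attaining $U_j(x)$ has its last leg forced. Adding one leg gives
\begin{equation}\label{eq:tri}
U_i(y)\le U_j(x)+C_i(y-x)\qquad\text{for all }y.
\end{equation}
A leg of the form \eqref{eq:free} that empties $Q_i$ maps $y\e_i$ to $y'\e_j$, where $y'$ is affine in $y$ with slope $\rho_j/(1-\rho_i)<1$. Repeating such legs from $0$ converges to the exhaustive fluid cycle. By continuity, $U_j(\theta_i\e_i)=0$. The lemma follows by induction on $k$, using \eqref{eq:tri} with $x=X_{k-1}$ and with $x=\theta_i\e_i$.\eop

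\begin{lem}\label{lem:gap}
If $\Delta<0$, there is $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every exit state $x$ of $Q_j$ satisfies $H_j(x_j+\theta_j+\gamma)\le U_j(x)$.
\item[(b)] Let $x$ be an exit state of $Q_j$, and $x'$ an exit state of $Q_i$ with $x_i'>0$. Then $x_j'>\theta_j+\gamma$. Moreover, $x_j'>x_j+\theta_j+\gamma$ or $x_i>x_i'+\theta_i+\gamma$.
\end{enumerate}
\end{lem}
\emph{Proof:} Choose $\gamma>0$ with $2L\gamma<-\Delta$ and $\gamma<\rho_jM_i$ for both $i$.

(a) Suppose the inequality fails. If $x_j>0$, take a scenario ending at $x$ with a leg to $Q_j$, with all legs forced, whose cost $z$ is below both $H_i(x_i)$ and $H_j(x_j+\theta_j+\gamma)$. If $x_j=0$, then $H_j(\theta_j+\gamma)>0$, and we take instead $x=0$, $z=0$ and the scenario with no legs. In both cases $z<\bar I_i$ and $z<H_j(x_j+\theta_j+\gamma)$.

Append two legs of the form \eqref{eq:free}. The first has visit time $m_i=M_i-\gamma/\rho_j$ at $Q_i$. It raises coordinate $j$ to $x_j+\theta_j-\gamma$, where $H_j-z\ge-2L\gamma$. The second has visit time $\rho_j(s_1+s_2+m_i)/(1-\rho_j)$ at $Q_j$, and returns coordinate $j$ to $x_j$. Over the two legs, coordinate $i$ changes by
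\[
\frac{\rho_i(s_1+s_2)-(1-\rho)m_i}{1-\rho_j}=\frac{(1-\rho)\gamma}{\rho_j(1-\rho_j)}>0.
\]
So the second leg is forced, and the pair can be repeated indefinitely at no cost. Stop after a leg to $Q_i$ that ends with coordinate $i$ above $\bar b$. There $H_i=\bar I_i>z$. Every term in \eqref{eq:Delta} is now at least $-2L\gamma>\Delta$, a contradiction.

(b) Part (a) at the state $0$ gives $H_j(\theta_j+\gamma)\le0\le U_i(x')<H_j(x_j')$. This proves the first claim, and also the second when $x_j=0$. Let $x_j>0$. If $U_j(x)\le U_i(x')$, then (a) gives $H_j(x_j+\theta_j+\gamma)<H_j(x_j')$. Otherwise (a) gives $H_i(x_i'+\theta_i+\gamma)\le U_i(x')<U_j(x)<H_i(x_i)$. The claim follows since $H_1,H_2$ are non-decreasing.\eop

Let $\mathcal F_k$ be the observed history up to the end of leg $k$. If leg $k$ goes to $Q_i$ and $a\in K_1\cup K_2$, define
\[
Y_k(a):=\sup_t\big[a\cdot(X(t)-X_{k-1})-s_j\Lambda(a)\big]^+,\qquad Y_k:=\sup_{a\in K_1\cup K_2}Y_k(a).
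\]
Here $t$ ranges over the whole leg if $a\in K_i$, and only over its switch otherwise. Thus $C_i(X(t)-X_{k-1})\le Y_k$ throughout the leg.

\begin{lem}\label{lem:tail}
For all $k\ge1$, $a\in K_1\cup K_2$ and $y\ge0$, we have $\Pb(Y_k(a)>y\mid\mathcal F_{k-1})\le De^{-\mu y}$.
\end{lem}
\emph{Proof:} The vector $A$ of arrivals during the switch satisfies $\E e^{a\cdot A}\le e^{\mu s_j\Lambda(a)}$. Since $D\ge1$, Markov's inequality settles the case $a\notin K_i$.

For $a\in K_i$, continue the visit forever with fresh service times, letting $N_i$ become negative. Let $W_m$ be the value of
\[
\exp\big(\mu[a\cdot(X(t)-X_{k-1})-s_j\Lambda(a)]\big)
\]
just before the $m$-th service completion. This expression increases between completions, so its supremum is $\sup_mW_m$. The first service may be a resumed one, but $\Lambda(a)\le u_i$ and {\bf R.1} give $\E[W_1\mid\mathcal F_{k-1}]\le D$. Each further service multiplies $W_m$ by an independent factor of mean $e^{g_i(a)}\le1$. Apply the maximal inequality for non-negative supermartingales.\eop

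Now let $\Delta<0$ and fix $\eta\in(0,\gamma)$. If leg $k$ goes to $Q_i$, call $k$ a \emph{reset} when $X_{k,i}=0$ and $X_{k,j}\le\theta_j+\eta$. The index $0$ is also a reset. Let $A_k$ be $k$ minus the last reset not exceeding $k$. Let $\bar X_k$ be the supremum of $|X(t)|$ over leg $k$.

\begin{lem}\label{lem:return}
There is $c=c(\eta)<\infty$ such that, for all large $\mu$, all $k\ge0$ and all $y\ge0$,
\[
\Pb(A_k+\bar X_{k+1}>y)\le e^{-\mu(y/c-c)}.
\]
\end{lem}
\emph{Proof:} Fix $q>0$ with $q<\rho_j/(1-\rho_i)<1-q$ for both $i$, and put $\epsilon_0=q^2\eta/4$. Take $q_i\in(\rho_j/(1-\rho_i),1-q)$ and $a^i=h(q_i\e_i+\e_j)$. Since $\nabla g_i(0)\cdot a^i<0$, we have $a^i\in K_i$ for small $h>0$. Also
\[
s_j\Lambda(a^i)-a^i\cdot v_i^*=hM_i\big(q_i(1-\rho_i)-\rho_j\big)+O(h^2).
\]
Choose $q_i$ near the left end of its interval, and then $h$ small, so that this is at most $h\epsilon_0$. For any $v=v_i^*+\alpha\e_i+\beta\e_j$, we obtain
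\begin{equation}\label{eq:lin}
q_i\alpha+\beta\le\epsilon_0+h^{-1}\big(a^i\cdot v-s_j\Lambda(a^i)\big).
\end{equation}
Let leg $k$ go to $Q_i$. Put
\[
V_k=X_{k,i}+(X_{k,j}-\theta_j)^+,\qquad Y_k^\circ=Y_k(a^i),\qquad\epsilon_k=\epsilon_0+Y_k^\circ/h,
\]
and $V_0=0$. Then $q_i\alpha+\beta\le\epsilon_k$, where $\alpha=X_{k,i}-X_{k-1,i}+\theta_i$ and $\beta=X_{k,j}-X_{k-1,j}-\theta_j$. If $X_{k,i}=0$, this gives
\begin{equation}\label{eq:E}
V_k\le V_{k-1}-q(X_{k-1,i}-\theta_i)^++\epsilon_k.
\end{equation}
If $X_{k,i}>0$, Lemmas~\ref{lem:score} and~\ref{lem:gap}(b) show that $X_{k,j}>\theta_j$, and that $\beta>\gamma$ or $\alpha<-\gamma$. In the first case $q_i(\alpha+\beta)\le\epsilon_k-q\gamma$. In the second, $\alpha+\beta\le\epsilon_k-q\gamma$. So in both cases
\begin{equation}\label{eq:T}
V_k\le V_{k-1}+\alpha+\beta\le V_{k-1}-q\gamma+\epsilon_k/q.
\end{equation}
If $k$ is not a reset, there is a decrement of at least $q\eta$, either in \eqref{eq:T} for leg $k$ or in \eqref{eq:E} or \eqref{eq:T} for leg $k+1$. At a reset, $V\le\eta$. Hence on $\{A_k=n\}$,
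\[
V_k\le\eta-q\eta\lfloor n/2\rfloor+\frac{nq\eta}{4}+\frac1{hq}\sum_{l=k-n+1}^kY_l^\circ.
\]
Both coordinates of $a^1$ and $a^2$ are positive, so $\bar X_{k+1}$ is at most a constant times $1+V_k+Y_{k+1}^\circ$. Thus, for some constant $c_1$, on $\{A_k=n\}$,
\[
n+\bar X_{k+1}\le c_1\Big(1+\sum_{l=k-n+1}^{k+1}Y_l^\circ\Big).
\]
Lemma~\ref{lem:tail} gives $\E[e^{\mu Y_l^\circ/2}\mid\mathcal F_{l-1}]\le2D$. The probability in the lemma is therefore at most
\[
\sum_{n\ge0}(2D)^{n+1}\exp\Big(-\frac\mu2\Big(\frac{n+y}{2c_1}-1\Big)\Big),
\]
which has the stated bound for large $\mu$.\eop

\noindent{\bf Proof of Theorem \ref{thm:ach}:}
Fix $(j,b,I)\in\I$. For a leg $k\ge2$ going to $Q_j$, let $O_k$ be the event that $X_j>b+\kappa_j$ at some time in that leg, including its start.

\emph{Step 1: an overflow is costly.} We claim that on $O_k$,
\begin{equation}\label{eq:costly}
Z_{k-2}+Y_{k-1}+Y_k\ge I-L/\mu.
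\end{equation}
Suppose first that the visit in leg $k-1$ has positive length. At the last decision epoch at which the server stayed, \eqref{eq:rule} and Lemma~\ref{lem:score} give $H_j(X_j)\le Z\le Z_{k-2}+Y_{k-1}$. At most one more customer joins $Q_j$ before the server leaves. On $O_k$ we have $G_j(b-X_{k-1,j})\le Y_k$, by \eqref{eq:G}. Now \eqref{eq:costly} follows from
\[
I\le H_j(X_{k-1,j})+G_j(b-X_{k-1,j}).
\]
Suppose next that this visit has length zero, so that leg $k-1$ is only a switch. For $0\le a\le\bar\zeta_j$, on $O_k$,
\begin{align*}
Y_{k-1}+Y_k&\ge a(b+\kappa_j-X_{k-2,j})-(s_j+s_i)\rho_j(e^a-1)\\
&\ge ay-s_i\rho_j(e^a-1),\qquad y:=b-X_{k-2,j}-\theta_j.
\end{align*}
The second inequality uses \eqref{eq:kappa} and the fact that $(e^a-1)/a$ is increasing. If the maximizer for $G_j(y)$ in \eqref{eq:G} exceeds $\bar\zeta_j$, then $\bar\zeta_j=\xi_j$ and $y\ge s_i\rho_je^{\xi_j}$. Taking $a=\xi_j$ then gives $Y_{k-1}+Y_k\ge\bar I_j\ge I$. Otherwise $Y_{k-1}+Y_k\ge G_j(y)$, and Lemmas~\ref{lem:score} and~\ref{lem:gap}(a) give
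\[
I-G_j(y)\le H_j(X_{k-2,j}+\theta_j)\le U_j(X_{k-2})\le Z_{k-2}.
\]
This proves \eqref{eq:costly}.

\emph{Step 2: the probability of $O_k$.}
By Lemma~\ref{lem:score}, $Z_l\le Z_{l-1}+Y_l$ for every $l$. At a reset, $Z_l\le C_i(v_i^*+\eta\e_j)\le L\eta$, where $Q_i$ is the queue being left and $Q_j$ the other queue.

Choose an integer $R$ with $R/c-c>I$. In the ranges below, legs with index less than one are omitted. By Lemma~\ref{lem:return}, outside an event of probability at most $e^{-\mu I}$ for large $\mu$, we have $A_{k-2}\le R$ and $|X|\le R$ throughout legs $k-R-1,\dots,k$. In that case $O_k$ implies
\[
\sum_{l=k-R-1}^kY_l\ge I-L\eta-L/\mu.
\]
Fix $\epsilon\in(0,1)$. Let $F$ be the union of finite nets of $K_1$ and $K_2$, and put $\hat Y_l=\max_{a\in F}Y_l(a)$. If the nets are fine enough, then $Y_l\le\hat Y_l+\epsilon$ whenever $\bar X_l\le R$. By Lemma~\ref{lem:tail},
\[
\E\big[e^{(1-\epsilon)\mu\hat Y_l}\mid\mathcal F_{l-1}\big]\le D\,\#F/\epsilon.
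\]
Hence, uniformly in $k$,
\[
\Pb(O_k)\le e^{-\mu I}+(D\,\#F/\epsilon)^{R+2}\exp\big(-(1-\epsilon)\mu[I-L\eta-L/\mu-(R+2)\epsilon]\big).
\]
Let $\mu\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. The policies do not depend on $\eta$, so
\begin{equation}\label{eq:Ok}
\limsup_{\mu\to\infty}\frac1\mu\log\sup_k\Pb(O_k)\le-I.
\end{equation}

\emph{Step 3: time averages.}
Let $\tau_k$ be the duration of leg $k$. A visit lasts no longer than one residual service, plus one M/G/1 busy period for each customer present at the end of that service. By {\bf R.1}, the residual service and these busy periods have $L^p$ norms of order $1/\mu$ for every $p<\infty$. Lemma~\ref{lem:return} and Minkowski's inequality give $\|\tau_k\|_p\le c_p$, uniformly in $k$ and in large $\mu$.

The queue $Q_j$ does not decrease during leg $k-1$. So the time it spends above $\mu(b+\kappa_j)$ in legs $k-1$ and $k$ is at most $(\tau_{k-1}+\tau_k)1_{O_k}$. By the law of large numbers for the switching times, there is $c'$, independent of $\mu$, such that at most $c't$ legs begin by time $t$, with probability tending to one as $t\to\infty$. H\"older's inequality now gives
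\[
p_j^\mu(b+\kappa_j)\le2c'c_p\sup_k\Pb(O_k)^{1-1/p}.
\]
Use \eqref{eq:Ok} and let $p\to\infty$.\eop

\noindent{\bf Proof of Theorem \ref{thm:ext}:}
\emph{Upper bound.} An achievable target has $\Delta\le0$. Lower its exponents by a small $\delta$, apply Lemma~\ref{lem:gap}(a) at $x=0$, and let $\delta\to0$. This gives $I_j\le G_j(b_j-\theta_j)$ for both $j$. The right side is positive exactly when $b_j>\theta_j+\rho_js_i$.

\emph{Lower bound.} Suppose both right sides are positive. Fix $0<I_1<G_1(b_1-\theta_1)$, and let $0<I_2\le G_2(b_2-\theta_2)/2$. There is $\eta>0$, not depending on $I_2$, such that $H_m(\theta_m+\eta)\le0$ for $m=1,2$. Choose $q,q_i,h,\epsilon_0$ for this $\eta$ as in the derivation of \eqref{eq:lin}, which is purely deterministic.

Suppose there is a fork. Its cost is below $I_2$, and both of its final coordinates are positive. Let $k$ be its first leg with $x^k_{i_k}>0$. Then $Q_{j_k}$ is threatened, so $x^k_{j_k}>\theta_{j_k}+\eta$. With $i=i_l$ and $j=j_l$, put $P_l=q_ix_i^l+x_j^l-\theta_j$. Then $P_0<0$ and $P_k>\eta$. For $1\le l\le k$, \eqref{eq:lin} gives
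\[
P_l\le q_iP_{l-1}+(1-q_1q_2)x_j^{l-1}+\epsilon_0+(z_l-z_{l-1})/h,
\]
and $x_j^{l-1}\le0$. Hence $P_k\le\epsilon_0/q+I_2/h$, which is less than $\eta$ for small $I_2$. This is a contradiction. So $\Delta\le0$ for small $I_2$, and Theorem~\ref{thm:region} applies.

\emph{Exhaustive service.} Here the content of the unattended queue at the ends of legs is a stochastically monotone Markov chain. Start it from zero, and ask a fixed number of switching times to be near their maxima. The law of large numbers and monotonicity then show the following, for any $\epsilon>0$. In every sufficiently late cycle, the server leaves $Q_1$ with $X_2\ge\theta_2-\epsilon$, with a probability bounded away from zero as $\mu\to\infty$.

By monotonicity we may start from that level. Multiply the arrival rate of $Q_1$ by $1+h$ during the next leg. This costs $O(h^2)$ and gives $X_1\ge(1+h)\theta_1-O(\epsilon)$. Next apply the tilt of Step 1 in the proof of Theorem~\ref{thm:conv} to a leg to $Q_1$. If $d>0$, then $a=\zeta_1\e_1$, and $Q_1$ has positive drift while it is served, so the visit does not end early. Thus $X_1$ exceeds $b_1$ by a positive amount at total cost
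\[
G_1\big(b_1-(1+h)\theta_1\big)+O(h^2)+O(\epsilon).
\]
Since $G_1'(b_1-\theta_1)>0$, this is below $G_1(b_1-\theta_1)$ for small $h$ and then small $\epsilon$. The mean cycle time is $(\E S_1+\E S_2)/(1-\rho)$ for every $\mu$, so the same bound holds for the exponent of $p_1^\mu(b_1)$.\eop

\noindent{\bf Necessity of the load condition:}
Suppose \eqref{eq:load} fails for $j=1$, so that $s_1u_1>\zeta_1\theta_1$. For large $b_1$,
\[
G_1(b_1-\theta_1)=\zeta_1(b_1-\theta_1)-s_2u_1\ >\ \zeta_1b_1-(s_1+s_2)u_1.
\]
Take $I_1$ strictly between the two sides, $b_2$ large and $I_2$ small. The lower bound argument above gives $\Delta\le0$ without using \eqref{eq:load}.

As in Step 4 of the proof of Theorem~\ref{thm:conv}, within a bounded time any server either leaves $Q_1$ or lets a queue overflow, with probability tending to one. When it leaves $Q_1$, start a penalty for $Q_1$ whose tape holds both of the next two switching times, so that $\sigma=s_1+s_2$. Take its increment slightly above $b_1\e_1$. By Steps 1 and 3 of that proof, this overflows $Q_1$ at a cost arbitrarily close to $\zeta_1b_1-(s_1+s_2)u_1<I_1$. Hence the target is not achievable.\eop

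\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
{\bf Notation}&{\bf Description}\\\hline
$s_i$&Essential supremum of the switching time from $Q_i$\\\hline
$M_i,\ \theta_j$&Fluid visit time at $Q_i$, and content of $Q_j$ when that visit ends\\\hline
$p_j^\mu(b)$&Fraction of time with $N_j>\mu b$\\\hline
$\I,\ \bar I_j,\ \bar b$&Target, its largest exponent for $Q_j$, its largest level\\\hline
$C_i,\ G_j$&Cost of a leg to $Q_i$, cost of raising $Q_j$ in a leg to $Q_j$\\\hline
$H_j(y)$&Cost below which $Q_j$ is threatened at content $y$\\\hline
$\Delta$&Supremum in \eqref{eq:Delta}, positive exactly when a fork exists\\\hline
$U_i,\ \varphi_i$&Least cost of reaching a state through forced legs, switching curve\\\hline
$X_k,\ Z_k$&State and score at the end of the server's $k$-th leg\\\hline
$\kappa_j$&Level shift, zero under \eqref{eq:load}\\\hline
\end{tabular}
\caption{Main notation}
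\end{table}

\begin{thebibliography}{99}
\bibitem{ADKS} K. Avrachenkov, K. Das, V. Kavitha and V. Singh, ``Stability of polling systems for a large class of Markovian switching policies,'' \emph{IEEE CDC}, 2025. arXiv:2504.13315.
\bibitem{HR} M. Hofri and K. W. Ross, ``On the optimal control of two queues with server setup times and its analysis,'' \emph{SIAM J. Comput.}, vol. 16, 1987.
\bibitem{RKG} A. Rawal, V. Kavitha and M. K. Gupta, ``Optimal surplus capacity utilization in polling systems via fluid models,'' \emph{WiOpt}, 2014.
\bibitem{HDP} Y. Hu, J. Dong and O. Perry, ``Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times,'' \emph{Ann. Appl. Probab.}, vol. 32, 2022.
\bibitem{BD} O. J. Boxma and D. G. Down, ``Dynamic server assignment in a two-queue model,'' \emph{European J. Oper. Res.}, vol. 103, 1997.
\bibitem{APY} K. Avrachenkov, E. Perel and U. Yechiali, ``Finite-buffer polling systems with threshold-based switching policy,'' \emph{TOP}, vol. 24, 2016.
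\bibitem{JPY} A. Jolles, E. Perel and U. Yechiali, ``Alternating server with non-zero switch-over times and opposite-queue threshold-based switching policy,'' \emph{Performance Evaluation}, vol. 126, 2018.
\bibitem{DF} F. Delcoigne and A. de La Fortelle, ``Large deviations rate function for polling systems,'' \emph{Queueing Systems}, vol. 41, 2002.
\bibitem{FM} R. D. Foley and D. R. McDonald, ``Rare events in a polling system: Rays and spirals,'' arXiv:2401.03576, 2024.
\bibitem{BPT} D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, ``Asymptotic buffer overflow probabilities in multiclass multiplexers: An optimal control approach,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.
\bibitem{SR} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' \emph{Ann. Appl. Probab.}, vol. 11, 2001.
\bibitem{ADS} R. Atar, P. Dupuis and A. Shwartz, ``An escape time criterion for queueing networks: Asymptotic risk-sensitive control via differential games,'' \emph{Math. Oper. Res.}, vol. 28, 2003.
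\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, Springer, 1984.
\bibitem{Page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\end{thebibliography}

\end{document}
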